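# Sharp Rates for Subsampled Convexity Constraints in Kernel Sum-of-Squares Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz functional can be minimized over smooth convex functions by requiring the Hessian to agree with a kernel sum-of-squares at finitely many points. For Sobolev kernels of order $s$ in dimension $d$, and points with fill distance $h$, Muzellec, Bach and Rudi (2021) bound the resulting error by $O(h^m)$ with $m<s-d/2$. We show that the same program, followed by a different convexification step, converges faster with no additional smoothness. The rate is $h^{s-s(d-1)/(2s+2)}$ for objectives that are Lipschitz in the uniform norm, and $h^s$ for objectives that are Lipschitz in $L^2$. On quasi-uniform points, both rates are optimal over all regularization parameters and all ways of post-processing the solution. We also improve the rate for objectives involving gradients, and gain one power of $h$ in the trace term of the eigenvalue bound for subsampled positive semi-definite constraints.

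**Keywords:** convex functions, kernels, sums of squares, scattered data, convergence rates

## 1 Introduction

Convexity constraints arise in regression, in optimal transport, and in screening problems in economics (Rochet and Choné, 1998). For a smooth function, convexity is a continuum of positive semi-definite (PSD) constraints on the Hessian. A numerical method keeps only finitely many of them, and its accuracy depends on what can go wrong in between.

Kernel sums-of-squares (SoS), introduced by Marteau-Ferey et al. (2020), allow smoothness to be used at this step. Rudi et al. (2020) replace an inequality by an equality with a kernel SoS, subsample the equality, and control the violation by a scattered data inequality. Vacher et al. (2021) applied this scheme to optimal transport, and Aubin-Frankowski and Rudi (2023) gave a unified convergence theorem for it. A different approach, which tightens the sampled constraints, is due to Aubin-Frankowski and Szabó (2021).

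The closest work is that of Muzellec et al. (2021), who extend the scheme to matrices and apply it to Hessians. They make the solution $\hat f$ convex by adding a quadratic $\frac\eta2|x|^2$, and their subsampling-error theorem (Section 5.2 there) bounds the excess objective by $O(h^m)$. For a Sobolev kernel of order $s$, $m$ is an integer with $d/2<m<s-d/2$. We know of no bound for this problem with an exponent beyond $s-d/2$. That exponent is a real limit for the quadratic correction, since one bump between the sample points can force $\eta$ to be of order $h^{s-d/2}$.

Our analysis uses two further facts. The violations are small in mean square, so few of them can be large. Moreover, a sum of squares is better approximated by polynomials near its zeros than elsewhere.

**Contributions.** The first part of the paper concerns general PSD constraints.

1. Theorem 2 improves the trace term in the eigenvalue bound of Muzellec et al. from $h^m$ to $h^{s+1-d/2}$, which is optimal.

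The second part concerns convexity constraints.

2. Theorem 4 bounds the distance from any function satisfying the subsampled constraints to a convex function.
3. Our main result, Theorem 6, bounds the subsampling error by $O(h^\gamma)$. The exponent depends on the norm $N$ in which the objective is Lipschitz, and is given in Table 1.
4. Theorem 7 gives matching lower bounds for the first two rows of the table.

| Norm $N$ | Exponent $\gamma$ | Gain over $s-d/2$ | Optimal |
|---|---|---|---|
| $L^\infty$ | $s-\frac{s(d-1)}{2s+2}$ | $\frac12+\frac{d-1}{2s+2}$ | yes |
| $L^2$ | $s$ | $\frac d2$ | yes |
| $C^1$ | $s-\frac{s(d-1)}{2s+1}$ | $\frac12+\frac{d-1}{2s+1}$ | left open for $d\ge2$ |

*Table 1: Convergence exponents.*

The theorem of Muzellec et al. also allows other kernels and arbitrary seminorms. We treat Sobolev kernels, their main example, on convex domains. Section 4.1 explains why some restriction on the norm is needed.

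## 2 Background and Setting

### 2.1 Notation

Throughout, $\mathcal X\subset\mathbb R^d$ is a non-empty bounded open convex set of diameter $D$. The sample $\hat X=\{x_1,\dots,x_n\}\subset\mathcal X$ has fill distance $h=\sup_{x\in\mathcal X}\min_j|x-x_j|$. The Hessian of $f$ is $H_f$, and $a_\pm=\max(\pm a,0)$.

**Assumption 1.** We have $s>d/2+1$. The reproducing kernel Hilbert spaces $\mathcal H$ and $\mathcal F$ equal $H^s(\mathcal X)$ and $H^{s+2}(\mathcal X)$, with equivalent norms.

This holds for the Sobolev (Matérn) kernels of orders $s$ and $s+2$. The condition on $s$ is implied by the hypothesis $1\le m<s-d/2$ of the earlier result.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds in both directions. Constants depend only on $\mathcal X$, $s$ and the two kernels, unless stated otherwise. We always assume $h\le h_0$ for a sufficiently small such constant $h_0$.

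### 2.2 Sobolev Spaces and Scattered Data

Let $|u|_{t,\omega}$ be the top-order Sobolev–Slobodeckij seminorm of $H^t(\omega)$. If no point belongs to more than $M$ of the sets $\omega_i\subset\mathcal X$, then $\sum_i|u|_{t,\omega_i}^2\le M|u|_{t,\mathcal X}^2$. For $x\in\mathcal X$ and $0<\ell\le1$, put
$$\omega(x,\ell)=x+\ell(\mathcal X-x)\subset\mathcal X .$$
We use three standard facts.

**(S1)** If $t>k+d/2$ for an integer $k\ge0$, then $H^t(\mathcal X)$ is an algebra, and its elements extend boundedly to $C^k(\mathbb R^d)$.

**(S2)** For $u\in H^t(\mathcal X)$ and $\omega=\omega(x,\ell)$, there is a polynomial $P$ of degree less than $t$ such that
$$\sup_\omega|\nabla^k(u-P)|\le C_t\,\ell^{t-k-d/2}|u|_{t,\omega},\qquad 0\le k<t-d/2 .$$
This follows by scaling from the Bramble–Hilbert lemma on $\mathcal X$ (Dupont and Scott, 1980) and (S1). By summing squares over coordinates, it also holds for functions with values in a separable Hilbert space.

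**(S3)** If $u\in H^s(\mathcal X)$ vanishes on $\hat X$, then $\|u\|_{L^2}\lesssim h^s\|u\|_{H^s}$ (Narcowich et al., 2005).

### 2.3 Kernel Sums-of-Squares

A PSD trace-class operator on $\mathcal H^d$ can be written $A=\sum_ku_k\otimes u_k$ with $\operatorname{tr}A=\sum_k\|u_k\|^2$. The model of Muzellec et al. is
$$F_A(x)=\sum_ku_k(x)u_k(x)^\top=U(x)^\top U(x),$$
where $U(x)$ has rows $u_k(x)^\top$. By (S1),
$$\|F_A\|_{H^s}\lesssim\operatorname{tr}A,\qquad \|U\|_{H^s}+\operatorname{Lip}(U)\lesssim(\operatorname{tr}A)^{1/2}.\tag{1}$$

## 3 Eigenvalue Bounds for Subsampled PSD Constraints

High-order approximation uses averages with signed weights, and these do not preserve positivity. The next lemma shows that, on a sum of squares, the loss of positivity is one order smaller than the usual approximation error $\ell^{s-d/2}$. In this section the matrices may have any fixed size.

**Lemma 1 (Signed averages of squares).** *Let $\Lambda$ be a signed measure on $\omega=\omega(x,\ell)$, of total variation at most $\kappa$, such that $\int P\,d\Lambda=P(x)$ for all polynomials of degree at most $2s$. Then*
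$$\lambda_{\min}\Big(\int F_A\,d\Lambda\Big)\ge-C_\kappa\,\ell^{s+1-d/2}(\operatorname{tr}A)^{1/2}|U|_{s,\omega}.$$

**Theorem 2 (Eigenvalue bound).** *Let $r>d/2$, and let $F$ be a symmetric matrix-valued function in $H^r(\mathcal X)$ with $F=F_A$ on $\hat X$. Then, with $C$ and $h_0$ depending also on $r$,*
$$\lambda_{\min}(F(x))\ge-C\big(h^{r-d/2}\|F\|_{H^r}+h^{s+1-d/2}\operatorname{tr}A\big),\qquad x\in\mathcal X .$$

Both results are proved in Appendix A.

**Remark 3.** However smooth $F$ is, the exponent $s+1-d/2$ cannot be raised. For every $\hat X$, Appendix C.1 gives a quadratic $F$ with bounded coefficients and an $A$ with bounded trace for which the violation has this order.

## 4 Optimizing over Convex Functions with Subsampled Constraints

Call $(f,A)$ *feasible* if $f\in\mathcal F$, $A\succeq0$ is trace-class, and $H_f(x_j)=F_A(x_j)$ for $j=1,\dots,n$. Given an objective $J$ and $\lambda>0$, we study
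$$\min_{(f,A)\text{ feasible}}\ J(f)+\lambda\big(\|f\|_{\mathcal F}^2+\operatorname{tr}A\big).\tag{2}$$
This is the program of Muzellec et al. with their final choice of equal regularization parameters. By their representer theorem, $A$ can be replaced by a PSD matrix of size $nd$.

### 4.1 From Feasible Functions to Convex Functions

For each norm $N$ in Table 1, we define a map $\Pi$ from $\mathcal F$ to convex functions.

*The norms $L^\infty$ and $C^1$.* We first filter $f$ at a scale coarser than $h$, namely
$$\ell=h^{s/(s+1)}\ \text{ for }L^\infty,\qquad \ell=h^{s/(s+1/2)}\ \text{ for }C^1 .$$
Let $K$ be the reproducing kernel, in $L^2(\mathcal X)$, of the polynomials of degree at most $2s+2$. Set
$$Sf(x)=\int_{\mathcal X}f\big((1-\ell)x+\ell y\big)K(x,y)\,dy .$$
We then measure the local convexity defects of $Sf$. Let $(y_i)$ be a maximal $\ell$-separated subset of $\mathcal X$, and put
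$$a_i=\sup_{x\in\mathcal X\cap B(y_i,\ell)}\big(\lambda_{\min}(H_{Sf}(x))\big)_-,\qquad\eta=\Big(\ell\sum_ia_i^2\Big)^{1/2}.$$
The small defects are corrected by one quadratic, and each large defect by a smoothed cone:
$$\Pi f(x)=Sf(x)+\frac\eta2|x|^2+3\ell\sum_{i:\,a_i>\eta}a_i\sqrt{\ell^2+|x-y_i|^2}.\tag{3}$$

*The norm $L^2$.* Here $\Pi$ is the metric projection onto the closed cone of convex functions in $L^2(\mathcal X)$.

**Theorem 4 (Distance to convex functions).** *Let $(N,\gamma)$ be a row of Table 1. There is a constant $C_1$ such that, for every feasible pair $(f,A)$, the function $\Pi f$ is convex and*
$$N(f-\Pi f)\le C_1h^\gamma\big(\|f\|_{\mathcal F}+\operatorname{tr}A\big).$$

The proof is in Appendix B.1. For (3), filtering averages the interpolation error over many sample points, and Lemma 1 bounds the convexity lost by filtering. The $L^2$ case uses the following auxiliary estimate, proved in Appendix B.2.

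**Proposition 5.** *Let $f\in C^2(\mathbb R^d)$ and $g=(\lambda_{\min}(H_f))_-$. The projection $u$ of $f$ onto the convex functions in $L^2(\mathcal X)$ satisfies $\|f-u\|_{L^2(\mathcal X)}\le C_dD^2\|g\|_{L^2(\mathcal X)}$.*

Theorem 4 has no analogue in the $C^2$ norm with $\gamma>s-d/2$. A bump of width $h$ and height $h^{s+2-d/2}$ that avoids $\hat X$ is feasible with $A=0$ and has bounded norm, while its Hessian has an eigenvalue of order $-h^{s-d/2}$.

### 4.2 The Subsampling Error

**Theorem 6 (Subsampling error).** *Let $(N,\gamma)$ be a row of Table 1, and let $J$ be $L$-Lipschitz for $N$ on the corresponding space $C(\overline{\mathcal X})$, $L^2(\mathcal X)$ or $C^1(\overline{\mathcal X})$. Let $(\hat f,\hat A)$ solve (2) with $\lambda\ge C_1Lh^\gamma$. Then $\tilde f=\Pi\hat f$ is convex, and for every $f_\star\in\mathcal F$ and $A_\star\succeq0$ with $H_{f_\star}=F_{A_\star}$ on $\mathcal X$,*
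$$J(\tilde f)-J(f_\star)\le\lambda\Big(\|f_\star\|_{\mathcal F}^2+\operatorname{tr}A_\star+\frac14\Big).$$
*In particular, $\lambda=C_1Lh^\gamma$ gives $J(\tilde f)-J(f_\star)\le Ch^\gamma$, where $C$ depends also on $L$, $f_\star$ and $A_\star$.*

The proof is in Appendix B.3. One may take for $(f_\star,A_\star)$ a solution of the problem with constraints on all of $\mathcal X$, as Muzellec et al. do. The first row of the table covers convex regression, since the root mean square residual on a data set is $1$-Lipschitz in the uniform norm. For $L^2$-Lipschitz objectives and $h\asymp n^{-1/d}$, the error is $O(n^{-s/d})$, which improves the earlier bound by more than a factor $\sqrt n$.

### 4.3 Lower Bounds

**Theorem 7 (Optimality).** *Let $(N,\gamma)$ be one of the first two rows of Table 1. Suppose that the sample points are $\theta h$-separated for some $\theta\in(0,1]$. Then the following hold, with $c>0$ and $h_0$ depending also on $\theta$.*

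*(i) There is a feasible pair with $\|f\|_{\mathcal F}^2+\operatorname{tr}A\le1$ such that $N(f-u)\ge ch^\gamma$ for every convex $u$.*

*(ii) For every $\lambda>0$, there are two convex objectives $J_1,J_2$, both $1$-Lipschitz for $N$, for which (2) has the same non-empty set of solutions. The minimum of $J_b$ over convex functions is $0$, attained at the constant function $f_\star=b$. However, every convex $u$ satisfies*
$$\max\big(J_1(u),J_2(u)\big)\ge ch^\gamma .$$

The proof is in Appendix C.2. In (ii), the minimizers have bounded norm and $A_\star=0$. Hence no choice of $\lambda$, and no map from solutions of (2) to convex functions, improves the exponent in Theorem 6 uniformly over Lipschitz objectives.

## Conclusion and Future Work

For Sobolev kernels, we have found the worst-case rate of the subsampled SoS program for objectives that are Lipschitz in $L^\infty$ or in $L^2$. For $C^1$, the optimal exponent lies between those in the third and first rows of Table 1, because the $L^\infty$ lower bound applies. Closing this gap remains open, as does finding the exponents for $L^q$ with $2<q<\infty$. We have not studied the cost of evaluating $\Pi$ or the dependence of the constants on $d$.

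## Appendix A. Eigenvalue Bounds: Proofs

### A.1 Proof of Lemma 1

Fix a unit vector $e$ and put $v=Ue$, so that $e^\top F_Ae=|v|^2$. Let $T=(\operatorname{tr}A)^{1/2}$. By (S2), there is a vector-valued polynomial $P$ of degree less than $s$ with
$$\beta:=\sup_\omega|v-P|\lesssim\ell^{s-d/2}|U|_{s,\omega}.$$
Since $s-d/2>1$, (1) gives $\beta\lesssim\ell T$. The Lipschitz bound in (1) then gives $\sup_\omega|P|\le|P(x)|+C\ell T$. Therefore, on $\omega$,
$$\big||v|^2-|P|^2\big|\le\beta(2|P|+\beta)\le\beta\big(2|P(x)|+C\ell T\big).$$
The measure $\Lambda$ reproduces $|P|^2$, so
$$\int|v|^2d\Lambda\ge|P(x)|^2-2\kappa\beta|P(x)|-C\kappa\beta\ell T\ge-\kappa^2\beta^2-C\kappa\beta\ell T\ge-C_\kappa\beta\ell T .$$
The bound on $\beta$ is uniform in $e$, which proves the lemma. ∎

### A.2 Proof of Theorem 2

We construct $\Lambda$ by the standard norming-set argument (Wendland, 2004, Chapter 3). Fix a ball $B(z_0,2\rho)\subset\mathcal X$. By equivalence of norms, polynomials of degree at most $\max(2s,r)$ satisfy
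$$\sup_{\mathcal X}|P|+\sup_{\mathcal X}|\nabla P|\le\kappa\sup_{B(z_0,\rho)}|P|$$
for some $\kappa$. Let $\varepsilon=\min(\rho,1/\kappa)$ and $\ell=h/\varepsilon$, which is at most $1$ for small $h_0$.

Fix $x\in\mathcal X$ and let $Z=\{y\in\mathcal X:x+\ell(y-x)\in\hat X\}$. Every point of $B(z_0,\rho)$ is within $\varepsilon$ of $Z$. Thus $\sup_{B(z_0,\rho)}|P|\le\max_Z|P|+\varepsilon\sup_{\mathcal X}|\nabla P|$, and so $|P(x)|\le\kappa\max_Z|P|$.

By the Hahn–Banach theorem and rescaling, some signed measure $\Lambda$ on $\hat X\cap\omega(x,\ell)$, of total variation at most $\kappa$, reproduces these polynomials at $x$. By (S2),
$$\Big|F(x)-\int F\,d\Lambda\Big|\lesssim\ell^{r-d/2}\|F\|_{H^r}.$$
Since $\int F\,d\Lambda=\int F_A\,d\Lambda$, Lemma 1 and (1) finish the proof. ∎

## Appendix B. Convexity Constraints: Proofs

### B.1 Proof of Theorem 4

Put $R=\|f\|_{\mathcal F}+\operatorname{tr}A$ and $E=H_f-F_A$. By (1) and (S3),
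$$\|E\|_{L^2}\lesssim h^sR.\tag{4}$$
Since $F_A\succeq0$, we have $(\lambda_{\min}(H_f))_-\le|E|$. The $L^2$ case thus follows from Proposition 5. We now treat (3).

**Step 1: the filter.** Fix $x\in\mathcal X$ and write $\omega=\omega(x,\ell)$. We have $S\varphi(x)=\int\varphi\,d\Lambda_x$ for a signed measure $\Lambda_x$ on $\omega$, with density $O(\ell^{-d})$ and total variation $O(1)$. If $P$ is a polynomial of degree at most $2s+2$, so is $y\mapsto P((1-\ell)x+\ell y)$, and its value at $y=x$ is $P(x)$. Hence $SP=P$.

Let $P$ be given by (S2) for $f$ on $\omega$, with $t=s+2$, and put $\varphi=f-P$. Then $f-Sf=\varphi-S\varphi$. Differentiating under the integral gives $|\nabla^kS\varphi(x)|\lesssim\sum_{j\le k}\sup_\omega|\nabla^j\varphi|$. Consequently,
$$\|f-Sf\|_{C^k}\lesssim\ell^{s+2-k-d/2}R,\qquad k=0,1.\tag{5}$$

Likewise, $H_{Sf}-SH_f=H_{S\varphi}-SH_\varphi$. In $H_{S\varphi}$, the term where both derivatives fall on $\varphi$ is $(1-\ell)^2SH_\varphi$. Therefore
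$$|H_{Sf}(x)-SH_f(x)|\lesssim\sup_\omega\big(\ell|H_\varphi|+|\nabla\varphi|+|\varphi|\big)\lesssim\ell^{s+1-d/2}|f|_{s+2,\omega}.$$

**Step 2: the defects.** Write $SH_f=SF_A+SE$. Apply Lemma 1 to the first term and the Cauchy–Schwarz inequality to the second. With Step 1, this gives
$$\big(\lambda_{\min}(H_{Sf}(x))\big)_-\lesssim\ell^{-d/2}\Big(\|E\|_{L^2(\omega)}+\ell^{s+1}|f|_{s+2,\omega}+\ell^{s+1}(\operatorname{tr}A)^{1/2}|U|_{s,\omega}\Big).$$
If $x\in B(y_i,\ell)$, then $\omega\subset\mathcal X\cap B(y_i,(1+D)\ell)$. These sets have bounded overlap. Squaring, summing over $i$, and using (1) and (4), we obtain
$$\eta\lesssim\ell^{-(d-1)/2}\big(h^s+\ell^{s+1}\big)R.\tag{6}$$

**Step 3: the correction.** The function $\sqrt{\ell^2+|x-y_i|^2}$ is convex, and on $B(y_i,\ell)$ its Hessian is at least
$$\ell^2\big(\ell^2+|x-y_i|^2\big)^{-3/2}I\succeq(3\ell)^{-1}I .$$
So the Hessian of $\Pi f-Sf$ is at least $a_iI$ on this ball, whether or not $a_i>\eta$. The balls cover $\mathcal X$, hence $\Pi f$ is convex.

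If $\eta=0$, the correction vanishes. Otherwise,
$$\|\Pi f-Sf\|_{C^1}\lesssim\eta+\ell\sum_{a_i>\eta}a_i\le\eta+\frac\ell\eta\sum_ia_i^2=2\eta .$$
Together with (5) and (6), this yields
$$\|f-\Pi f\|_{C^k}\lesssim\ell^{-(d-1)/2}\big(h^s+\ell^{s+1}+\ell^{s+3/2-k}\big)R .$$
For $k=0$ we chose $\ell^{s+1}=h^s$, and for $k=1$ we chose $\ell^{s+1/2}=h^s$. In both cases the right side is at most $3h^s\ell^{-(d-1)/2}R=3h^\gamma R$. ∎

### B.2 Proof of Proposition 5

We split $\mathcal X$ into the faces on which $u$ is affine, and argue on each face. Optimality conditions on faces go back to the sweeping conditions of Rochet and Choné (1998). The disintegration of Lebesgue measure on faces was studied by Caravenna and Daneri (2010). We also use the perturbation of a Legendre transform from Gangbo (1994), and Macbeath regions as in Ewald et al. (1970). The properties we need are proved below.

Call a probability measure $\nu$ on a compact convex set $Q\subset\mathbb R^d$ *contractive* if
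$$\int\zeta\big(y+t(x-y)\big)\,d\nu(x)\le t^{-d}\int\zeta\,d\nu\tag{7}$$
for all $y\in Q$, $t\in(0,1]$ and Borel $\zeta\ge0$. This is a form of the measure contraction property (Ohta, 2007).

**Lemma 8 (Reduction to faces).** *The uniform probability measure on $\mathcal X$ is a mixture $\int\nu_\xi\,d\pi(\xi)$ such that, for $\pi$-almost every $\xi$:*

*(a) $\nu_\xi$ is carried by a compact convex set $Q_\xi\subset\overline{\mathcal X}$ on which $u$ is affine;*

*(b) $\int(f-u)\varphi\,d\nu_\xi\le0$ for every convex $\varphi:\mathbb R^d\to\mathbb R$;*

*(c) $\nu_\xi$ is contractive on $Q_\xi$.*

*Proof.* Extend $u$ to a lower semi-continuous convex function, equal to $+\infty$ outside $\overline{\mathcal X}$. Its conjugate $u^*$ is finite everywhere. Let $Q_\xi$ be the set of maximizers of $z\mapsto\xi\cdot z-u(z)$. For $X$ uniform on $\mathcal X$, let $\pi$ be the law of $\nabla u(X)$, and let $\nu_\xi$ be the conditional law of $X$ given $\nabla u(X)=\xi$. Then (a) holds.

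*Proof of (b).* Let $\psi\ge0$ be bounded and continuous, and let $\varphi$ be convex. For $\tau>0$, the function
$$u_\tau(x)=\sup_\xi\big\{\xi\cdot x-u^*(\xi)+\tau\psi(\xi)\varphi(x)\big\}$$
is convex, and $u_\tau-u=O(\tau)$ uniformly on $\mathcal X$.

Suppose that $u$ is differentiable at $x$, and that $\xi_\tau$ attains the supremum up to $\tau^2$. Then $u(z)\ge u(x)+\xi_\tau\cdot(z-x)-O(\tau)$ for all $z$, which forces $\xi_\tau\to\nabla u(x)$. Moreover,
$$\psi(\nabla u(x))\varphi(x)\le\frac{u_\tau(x)-u(x)}\tau\le\psi(\xi_\tau)\varphi(x)+\tau .$$
The projection satisfies $\int_{\mathcal X}(f-u)(u_\tau-u)\le0$. Dominated convergence gives $\int_{\mathcal X}(f-u)\,\varphi\,\psi(\nabla u)\le0$. As $\psi$ is arbitrary, (b) holds almost surely for each $\varphi$. A countable family of convex functions, dense among them in $C(\overline{\mathcal X})$, gives (b) for all $\varphi$ at once.

*Proof of (c).* Fix $y\in\mathbb R^d$ and $t\in(0,1]$, and let $c(\xi)$ be the point of $Q_\xi$ nearest to $y$. Let $v_j$ be the conjugate of $u+|\cdot-y|^2/(2j)$. Its gradient is $j$-Lipschitz, and $\nabla v_j(\xi)$ is the maximizer $z_j$ of
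$$\xi\cdot z-u(z)-|z-y|^2/(2j).$$
Comparison with $c(\xi)$ shows that $|z_j-y|\le|c(\xi)-y|$ and that all cluster points of $(z_j)$ lie in $Q_\xi$. Thus $\nabla v_j\to c$ pointwise. After mollifying at scale $j^{-2}$, we may assume that $v_j$ is smooth.

Let $\bar u$ be smooth and strictly convex on an open convex set $\mathcal X'\Subset\mathcal X$, and put
$$\bar T(x)=tx+(1-t)\nabla v_j(\nabla\bar u(x)).$$
This map is injective, since $(\bar Tx-\bar Tx')\cdot(\nabla\bar u(x)-\nabla\bar u(x'))>0$ for $x\ne x'$. Its Jacobian determinant is at least $t^d$, since a product of two PSD matrices has non-negative eigenvalues. Hence $\int_{\mathcal X'}\zeta\circ\bar T\le t^{-d}\int_{\mathbb R^d}\zeta$ for continuous compactly supported $\zeta\ge0$.

Take for $\bar u$ mollifications of $u$ plus vanishing multiples of $|x|^2$, so that $\nabla\bar u\to\nabla u$ almost everywhere. Then let $\mathcal X'\uparrow\mathcal X$ and $j\to\infty$. By Fatou's lemma,
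$$T(x)=tx+(1-t)c(\nabla u(x))$$
pushes Lebesgue measure on $\mathcal X$ forward to at most $t^{-d}$ times Lebesgue measure.

Now $T(x)\in\mathcal X\cap Q_{\nabla u(x)}$, and $u$ is differentiable at $T(x)$ for almost every $x$. For such $x$, we have $\nabla u(Tx)=\nabla u(x)$. It follows that, for continuous $\zeta,\psi\ge0$,
$$\int_{\mathcal X}\zeta(Tx)\,\psi(\nabla u(x))\,dx\le t^{-d}\int_{\mathcal X}\zeta(x)\,\psi(\nabla u(x))\,dx .$$
So (7) holds for almost every $\nu_\xi$, with center $c(\xi)$. Let $y$, $t$ and $\zeta$ range over countable dense families. The resulting centers are dense in $Q_\xi$, and continuity gives (7) for all centers, all $t$ and all continuous $\zeta\ge0$. This inequality between measures extends to Borel $\zeta$. ∎

**Lemma 9 (Estimate on a face).** *Let $\nu$ be contractive on a set $Q$ of diameter at most $D$. Let $w\in C^2(\mathbb R^d)$ satisfy $H_w\succeq-gI$ on $Q$, with $g\ge0$ continuous. If $\int w\varphi\,d\nu\le0$ for all convex $\varphi:\mathbb R^d\to\mathbb R$, then $\|w\|_{L^2(\nu)}\le C_dD^2\|g\|_{L^2(\nu)}$.*

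*Proof.* In this proof, norms refer to $\nu$ and constants depend only on $d$. Taking $\varphi=\pm1$ gives $\int w\,d\nu=0$, which settles the case where $Q$ is a point. Otherwise we work in the affine hull of $Q$, of dimension $p\ge1$, and write $|B|$ for $p$-dimensional volume. Applied to indicator functions, (7) reads
$$\nu\big(y+t(B-y)\big)\ge t^d\nu(B).\tag{8}$$

Put
$$G=D^2\|g\|_2,\qquad\delta(x,y)=D^2\int_0^1g\big(x+t(y-x)\big)\,dt,\qquad\Delta(x)=\|\delta(x,\cdot)\|_2 .$$
Use Jensen's inequality, and then (7) in whichever of $x,y$ has coefficient at least $1/2$. This gives $\|\Delta\|_2\le2^{d/2}G$. If $w_x$ is the affine function tangent to $w$ at $x$, Taylor's formula gives
$$w(y)\ge w_x(y)-\delta(x,y).\tag{9}$$

**Step 1: the negative part.** Taylor's formula also gives $w(x)\ge2w(\frac{x+y}2)-w(y)-\delta(x,y)$. Integrating in $y$ and using (7), we get $w_-\le C\|w\|_1+\Delta$. Hence
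$$\|w_-\|_2\lesssim\|w\|_1+G.\tag{10}$$

**Step 2: Macbeath regions.** For $x\in\operatorname{int}Q$, let
$$M_x=(Q-x)\cap(x-Q),\qquad V_x=x+\tfrac14M_x,\qquad\mu_x=\nu(x+M_x).$$
By (8), $\nu(x+rM_x)\le r^d\mu_x$ for $r\ge1$. In particular, $\mu_x$ is bounded below on compact subsets of $\operatorname{int}Q$.

Let $y=x+a/4\in V_x$. The identities
$$y\pm\tfrac34v=\tfrac14(x+a)+\tfrac34(x\pm v),\qquad x\pm\tfrac45v=\tfrac45(y\pm v)+\tfrac15(x-a)$$
show that $\frac34M_x\subset M_y\subset\frac54M_x$. So $y+M_y\subset x+\frac32M_x$ and $x+M_x\subset y+\frac53M_y$. We conclude that
$$y\in V_x\quad\Longrightarrow\quad\mu_y\asymp\mu_x\ \text{ and }\ \tfrac14M_x\subset\tfrac13M_y.\tag{11}$$

Next, let $Q'\subset Q$ be a convex body and $B\subset Q'$ a Borel set. Integrating $\nu(B)\le2^d\nu((y+B)/2)$ over $y\in Q'$ gives $|Q'|\nu(B)\le2^d|B|\nu(Q')$. Thus $\nu$ is absolutely continuous, and
$$\nu(B)\le2^d\mu_x|B|/|M_x|\qquad\text{for }B\subset x+M_x.\tag{12}$$

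For $B\subset V_x$, integrate $2^d\nu(B)\ge\nu(2B-y)$ over $y\in x+M_x$. If $z\in x+\frac12M_x$, then $2B-z\subset x+M_x$. Fubini's theorem therefore gives $2^d|M_x|\nu(B)\ge|B|\,\nu(x+\frac12M_x)$. By (8),
$$\nu(B)\ge4^{-d}\mu_x|B|/|M_x|\qquad\text{for }B\subset V_x.\tag{13}$$

**Step 3: the positive part.** Write $\operatorname{av}_B$ for the Lebesgue average over $B$. Since $V_x$ is symmetric about $x$, averaging (9) gives
$$w(x)\le\operatorname{av}_{V_x}w+e(x),\qquad e(x)=D^2\int_0^1\operatorname{av}_{x+tM_x/4}g\;dt .$$
By (13) and (11),
$$\operatorname{av}_{x+tM_x/4}g^2\lesssim\int_{x+tM_x/4}\frac{g(y)^2}{t^p\mu_y}\,d\nu(y).$$
For fixed $y$, the points $x$ with $y\in x+tM_x/4$ lie in $y+tM_y/3$. By (12), this set has $\nu$-measure $\lesssim t^p\mu_y$. Jensen's inequality and Fubini's theorem now give $\|e\|_2\lesssim G$.

We next bound $\operatorname{av}_{V_x}w$ by a convex function of $x$. For $y\in\operatorname{int}Q$, let $\theta_y$ be the centroid of the polar body $P=(Q-y)^\circ$, and set
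$$b_y(z)=\big(2+\theta_y\cdot(z-y)\big)_+ .$$
Since $\theta_y\in P$, we have $b_y\le3$ on $Q$ and $b_y\ge1$ on $y+M_y$.

A classical property of the centroid (Schneider, 2014, Section 2.3) states that $\theta_y-(\xi-\theta_y)/p\in P$ for all $\xi\in P$. So if $z\in Q$ and $b_y(z)>0$, then for all $\xi\in P$,
$$-\xi\cdot(z-y)\le p-(p+1)\,\theta_y\cdot(z-y)\le3p+2 .$$
Also $\xi\cdot(z-y)\le1$. By polarity, $z\in y+(3p+2)M_y$. It follows that $\|b_y\|_2^2\lesssim\mu_y$.

Define
$$\varphi(z)=\Big(\int_{\operatorname{int}Q}\frac{w(y)^2\,b_y(z)^2}{\mu_y}\,d\nu(y)\Big)^{1/2},$$
so that $\|\varphi\|_2\lesssim\|w\|_2$. If the integral is restricted to a compact subset of $\operatorname{int}Q$, the resulting function is finite and convex, being an $L^2$ norm of non-negative convex functions. Exhausting $\operatorname{int}Q$ and using dominated convergence, we get $\int w\varphi\,d\nu\le0$.

For $y\in V_x$, (11) gives $b_y(x)\ge1$. So (11) and (13) give $(\operatorname{av}_{V_x}w)^2\lesssim\varphi(x)^2$. Thus $w_+\le C\varphi+e$ almost everywhere, and
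$$\|w_+\|_2^2\le C\int w_+\varphi\,d\nu+\|w\|_2\|e\|_2\le C\int w_-\varphi\,d\nu+\|w\|_2\|e\|_2\lesssim\|w\|_2\big(\|w_-\|_2+G\big).$$
Adding $\|w_-\|_2^2\le\|w\|_2\|w_-\|_2$ and using (10), we obtain
$$\|w\|_2\lesssim\|w\|_1+G.\tag{14}$$

**Step 4: conclusion.** Test the hypothesis with $(w_x)_+$. By (9),
$$0\ge\|(w_x)_+\|_2^2-\Delta(x)\|(w_x)_+\|_2,$$
so $\|(w_x)_+\|_2\le\Delta(x)$.

Let $z_0$ be the barycenter of $\nu$, and put $Q_t=tz_0+(1-t)Q$ for $0<t<1$. By (8), $\nu(Q\setminus Q_t)\le td$. For $x=y+t(z_0-y)\in Q_t$ with $y\in Q$, (7) gives
$$w(x)=w_x(x)=\int w_x\big(y+t(z-y)\big)\,d\nu(z)\le t^{-d}\Delta(x).$$
Since $w$ has mean zero,
$$\|w\|_1=2\|w_+\|_1\le2t^{-d}\|\Delta\|_2+2\sqrt{td}\,\|w\|_2 .$$
Insert this in (14), and choose $t$ small enough, depending only on $d$, to absorb the last term. ∎

To prove Proposition 5, apply Lemma 9 to $\nu_\xi$ and $w(x)=f(x)-\xi\cdot x+u^*(\xi)$. This function equals $f-u$ on $Q_\xi$ and has Hessian $H_f$. Square the resulting inequality and integrate against $\pi$. ∎

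### B.3 Proof of Theorem 6

By Theorem 4, the choice of $\lambda$, and the inequality $a\le a^2+\frac14$,
$$J(\tilde f)\le J(\hat f)+\lambda\big(\|\hat f\|_{\mathcal F}+\operatorname{tr}\hat A\big)\le J(\hat f)+\lambda\big(\|\hat f\|_{\mathcal F}^2+\operatorname{tr}\hat A\big)+\frac\lambda4 .$$
The pair $(f_\star,A_\star)$ is feasible. By optimality of $(\hat f,\hat A)$, the right side is at most $J(f_\star)+\lambda(\|f_\star\|_{\mathcal F}^2+\operatorname{tr}A_\star+\frac14)$. ∎

## Appendix C. Lower Bounds: Proofs

### C.1 Hiding a Negative Well

**Lemma 10.** *Let $1\le p\le d$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. For $0<\ell\le1$, put $a=\frac12\ell^{s+1-p/2}$. There is a smooth $v:\mathbb R^p\to\mathbb R^p$ with*
$$|v(z)|^2=|z|^2-a+a\chi(z/\ell),\qquad\|v\|_{H^s(B(0,D))}\lesssim1 .$$

*Proof.* Put $\kappa=a/\ell^2\le\frac12$, and let $v(z)=z+\frac a\ell\,\Theta(z/\ell)$, where
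$$\Theta(y)=\frac y\kappa\left(\sqrt{1-\kappa\,\frac{1-\chi(y)}{|y|^2}}-1\right).$$
The identity for $|v|^2$ follows by substitution. The function $\Theta$ vanishes on the unit ball, and $|\nabla^j\Theta(y)|\le C_j(1+|y|)^{-1-j}$ uniformly in $\kappa$.

Since $\lfloor s\rfloor+1>p/2$, the derivatives of $\Theta$ of orders $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$ are bounded in $L^2(\mathbb R^p)$. Hence $|\Theta|_{s,\mathbb R^p}\lesssim1$. By scaling, $v(z)-z$ has seminorm $\lesssim a\ell^{-1-s+p/2}\le1$. It is also uniformly bounded, which gives the claim. ∎

*Proof of Remark 3.* Choose $x_0\in\mathcal X$ at distance at least $h/2$ from $\hat X$, and apply the lemma with $p=d$ and $\ell=h/4$. Then $F(x)=(|x-x_0|^2-a)I$ agrees on $\hat X$ with $|v(x-x_0)|^2I$, which is a kernel SoS of bounded trace. Finally, $\lambda_{\min}(F(x_0))=-a$ and $a\asymp h^{s+1-d/2}$. ∎

### C.2 Proof of Theorem 7

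Constants may now depend on $\theta$. We first construct a feasible pair with $\|f\|_{\mathcal F}+\operatorname{tr}A\lesssim1$, and a linear functional $\mathcal L$, independent of $\hat X$ and continuous for $N$, such that
$$\mathcal L\ge0\ \text{ on convex functions},\qquad\mathcal L(f)\le-ch^\gamma.\tag{15}$$
After a translation, $0\in\mathcal X$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and $x_j=(t_j,z_j)$.

**Step 1: changing the Hessian at the sample points.** Fix $\psi\in C_c^\infty(B(0,\frac12))$ with $H_\psi(0)=e_1e_1^\top$, and put $\rho=\theta h$. Given coefficients $|c_j|\le2a$, of which at most $M$ are non-zero, let
$$w(x)=\sum_jc_j\,\rho^2\,\psi\big((x-x_j)/\rho\big).$$
The supports are disjoint, so $\|w\|_{H^k(\mathbb R^d)}\le C_k\,a\sqrt M\,h^{2-k+d/2}$ for integers $k\ge0$. By interpolation, the same holds for $k=s+2$. Thus
$$H_w(x_j)=c_je_1e_1^\top,\qquad\|w\|_\infty\lesssim ah^2,\qquad\|w\|_{\mathcal F}\lesssim a\sqrt M\,h^{d/2-s}.\tag{16}$$

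**Step 2: the $L^2$ norm.** Take $a=h^s$, $c_j=a$ for all $j$, and $f=-at^2/2+w$. The pair $(f,0)$ is feasible. Since $n\lesssim h^{-d}$, (16) gives $\|f\|_{\mathcal F}\lesssim1$.

Fix a non-zero $\varphi\ge0$ in $C_c^\infty(\mathcal X)$ and put $\mathcal L(u)=\int u\,\partial_t^2\varphi$. This is non-negative on convex functions, and $\mathcal L(f)=-a\int\varphi+O(ah^2)$. So (15) holds. When $d=1$, the two exponents coincide, and this example also serves for $L^\infty$.

**Step 3: the uniform norm, $d\ge2$.** Apply Lemma 10 with $p=d-1$ and $\ell=h^{s/(s+1)}$, so that $a=\frac12h^\gamma$. Put
$$q(t)=7D^2+t^2,\qquad\sigma(t)=2-8t^2/q(t).$$
Then $1\le\sigma\le2$ on $[-D,D]$. Fix $\Sigma$ with $\Sigma''=\sigma$, and let $f_1(t,z)=q(t)|z|^2-a\Sigma(t)$. Direct computation gives
$$H_{f_1}=W^\top W+\sigma(t)\big(|z|^2-a\big)e_1e_1^\top,\qquad W=\frac1{\sqrt{2q}}\begin{pmatrix}4tz&2q\,I_{d-1}\end{pmatrix}.$$

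The rows of $W$ and the functions $\sqrt{\sigma(t)}\,v_i(z)\,e_1$ are bounded in $\mathcal H^d$. They define an operator $A$ with $\operatorname{tr}A\lesssim1$ and
$$F_A=W^\top W+\sigma(t)|v(z)|^2e_1e_1^\top=H_{f_1}+a\,\sigma(t)\chi(z/\ell)\,e_1e_1^\top .$$

Take $c_j=a\,\sigma(t_j)\chi(z_j/\ell)$ and $f=f_1+w$. Then $(f,A)$ is feasible. Only sample points in the tube $|z|<2\ell$ have $c_j\ne0$. Since $\ell\ge h$, there are $M\lesssim\ell^{d-1}h^{-d}$ of them, and (16) gives
$$\|w\|_{\mathcal F}\lesssim a\,\ell^{(d-1)/2}h^{-s}=\tfrac12 .$$

Fix $r>0$ with $\pm re_1\in\mathcal X$, and let $\mathcal L(u)=u(re_1)+u(-re_1)-2u(0)$. Then $\mathcal L(f)\le-ar^2+O(ah^2)$, so (15) holds.

**Step 4: proof of (i).** Rescale $\mathcal L$ to have norm $\frac14$ with respect to $N$. Multiplying the pair by a suitable positive number preserves feasibility, and gives $(f^\circ,A^\circ)$ with
$$\|f^\circ\|_{\mathcal F}^2+\operatorname{tr}A^\circ\le1,\qquad\mathcal L(f^\circ)=-\alpha,\qquad\alpha=c'h^\gamma\le1 .$$
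For convex $u$, we then have $N(u-f^\circ)\ge4\mathcal L(u-f^\circ)\ge4\alpha$.

**Step 5: proof of (ii).** For a convex Lipschitz objective, (2) has a solution, by coercivity and the finite-dimensional representation of $A$. Its component $\hat f$ is unique by strict convexity. The optimal operators are those of least trace that are feasible with $\hat f$. It therefore suffices to find one solution common to $J_1$ and $J_2$.

Let $\bar u$ denote the mean of $u$ on $\mathcal X$. Choose $C_2\ge1$ such that $|\bar u|\le C_2N(u)$ and $|\bar u|\le C_2\|u\|_{\mathcal F}$, and put $\varepsilon=\alpha/(8C_2^2)$.

*Case $\lambda\ge\alpha/2$.* Let $J_b(u)=\varepsilon|\bar u-b|$, and let $(\hat f,\hat A)$ solve (2) for $J_2$. Comparison with $(0,0)$ gives $\lambda\|\hat f\|_{\mathcal F}^2\le2\varepsilon$, so the mean of $\hat f$ is at most $1$. We have $J_1\ge J_2-\varepsilon$ everywhere, with equality at $\hat f$. Hence $(\hat f,\hat A)$ also solves (2) for $J_1$.

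*Case $\lambda<\alpha/2$.* Let $J_0=\max(\mathcal L,-\alpha)$, and let $(\hat f,\hat A)$ solve (2) for $J_0$. Comparison with $(f^\circ,A^\circ)$ gives
$$J_0(\hat f)+\lambda\|\hat f\|_{\mathcal F}^2\le-\alpha+\lambda .$$
So $\|\hat f\|_{\mathcal F}\le1$ and $\mathcal L(\hat f)\le-\alpha/2$. Define
$$J_b(u)=\max\big(J_0(u),\ 2\mathcal L(u)+\varepsilon|\bar u-b|\big),\qquad b=1,2 .$$
Since $\varepsilon(C_2+2)\le\alpha/2$, the second argument at $\hat f$ is at most $\mathcal L(\hat f)\le J_0(\hat f)$. Thus $J_b\ge J_0$, with equality at $\hat f$, and $(\hat f,\hat A)$ solves (2) for both objectives.

In both cases $J_b$ is convex and $1$-Lipschitz for $N$. It vanishes at the constant function $b$, and $J_b(u)\ge\varepsilon|\bar u-b|$ for every convex $u$. Therefore $\max(J_1(u),J_2(u))\ge\varepsilon/2\gtrsim h^\gamma$. ∎
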